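# Sequential ranking and the two-sample problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Clémençon, Depecker and Vayatis test multivariate homogeneity by learning a scoring function on part of the data and applying the Mann-Whitney Wilcoxon test to the rest. They prove that this test has the prescribed level and is universally consistent. We show that both guarantees can be kept while the whole sample enters the rank sum, and that learning the ranks then costs no local power in high dimension. Our statistic has exactly the tabulated Wilcoxon distribution under every null hypothesis. For a class of high-dimensional models, it is also asymptotically equivalent to the full-sample Maximum Mean Discrepancy statistic. Against Gaussian shifts it attains the minimax power $\Phi(\gamma-z_\alpha)$, whereas the two-stage test cannot exceed $\Phi(\sqrt{3/(2\pi)}\,\gamma-z_\alpha)$, whatever the learner. The key tool is a Skorokhod embedding in which both the stopping time and the stopped position are uniform.

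## 1 Introduction

Rank tests owe much of their popularity to critical values that depend on the sample sizes alone. In several dimensions, an order must first be chosen. Clémençon, Depecker and Vayatis [6] proposed to learn it, by maximizing the area under the ROC curve (AUC) on a first subsample, and to rank a second subsample with it. Their Theorem 2 states that the resulting Wilcoxon test has level $\alpha$, and is universally consistent if the learner is. Nonasymptotic error bounds were added in [7], and a version with linear scores is studied in [11].

Tests that learn on one subsample can reach minimax *rates* [10], but they lose a constant factor. For high-dimensional Gaussian shifts, the held-out accuracy of linear discriminant analysis has efficiency $1/\sqrt\pi$ [16], and cross $U$-statistics have efficiency $1/\sqrt2$ [15, 19]. Quadratic statistics [1, 5] and their spatial-rank versions [3] have efficiency one, and the martingale statistic of [4] also avoids splitting. None of these full-sample statistics is distribution-free in finite samples. Optimal transport ranks are, but their efficiency theory [8] concerns a fixed dimension; see [12] for their behavior in high dimension. The betting tests of [18] are optimal on general spaces in the different, Bahadur, sense.

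The aim of this paper is to strengthen the theorem of [6] by removing the loss altogether. We rank the observations in successive batches and disclose each label once its rank is final. The protocol of masking labels and unmasking them adaptively is borrowed from Duan, Ramdas and Wasserman [9], who use it to build a betting martingale. Our contribution is a rule for choosing the batches and their ranks. To our knowledge, it gives the first Wilcoxon test on learned ranks that is exactly distribution-free, universally consistent and fully efficient in high dimension.

Section 2 fixes the notation and explains the idea. Section 3 presents the two ingredients of the method. The test and the main theorem are in Section 4, and Section 5 treats Gaussian shifts. The longer proofs are in the Appendix.

## 2 The two-sample problem

**Probabilistic setup.** We observe two independent i.i.d. samples: $n$ "positive" points with law $G$ and $m$ "negative" points with law $H$. We test $\mathcal H_0:G=H$ at a fixed level $\alpha\in(0,1)$. Limits are taken as $N=n+m\to\infty$ with $n/N\to p\in(0,1)$.

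Let $Z_1,\dots,Z_N$ be the pooled sample in uniformly random order. The label of $Z_i$ is coded as $y_i=\sqrt{m/n}$ if it is positive and $y_i=-\sqrt{n/m}$ otherwise. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

For a scoring function $s$ and independent $X^+\sim G$, $X^-\sim H$, put
$$\mathrm{AUC}(s)=\mathbb P\{s(X^+)>s(X^-)\}+\tfrac12\mathbb P\{s(X^+)=s(X^-)\}.$$
Its supremum $\mathrm{AUC}^*$ exceeds $1/2$ if and only if $G\ne H$. A learner is *universally consistent* if its output satisfies $\mathrm{AUC}(\hat s)\to\mathrm{AUC}^*$ in probability for all $(G,H)$.

**Rank sums.** A ranking is a permutation $(R_1,\dots,R_N)$ of $\{1,\dots,N\}$. Let $W$ be the sum of the ranks of the positive points. Its standardized version is
$$\overline W=\frac{W-n(N+1)/2}{\sqrt{nm(N+1)/12}}=\sqrt{\frac3{N+1}}\sum_iy_ia_i,\qquad a_i=\frac{2R_i-N-1}{N}.\tag{1}$$
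The Wilcoxon distribution $\mathcal W_{n,m}$ is the law of $W$ when the positive ranks form a uniform random subset of size $n$. Its $(1-\alpha)$-quantile $Q_{n,m}(\alpha)$ tends to $z_\alpha$ after standardization.

**Measuring dissimilarity.** Let $k$ be a symmetric kernel. The *witness function* of a labeled sample is the mean of $k(\cdot,Z_j)$ over its positive points minus the mean over its negative points. The unbiased estimate $M$ of the squared Maximum Mean Discrepancy [13] is the mean of $k$ over distinct positive pairs, plus its mean over distinct negative pairs, minus twice its mean over mixed pairs. For $k(x,x')=\langle x,x'\rangle$, this is the statistic of Chen and Qin [5].

Under $G=H$, write $k(x,x')=\sigma\kappa(x,x')+f_0(x)+f_0(x')$, where $\sigma>0$, $\mathbb E\kappa(x,Z_1)=0$ and $\mathbb E\kappa(Z_1,Z_2)^2=1$. The function $f_0$ cancels in $M$. Replacing $n(n-1)$ by $n^2$ and $m(m-1)$ by $m^2$ gives
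$$\overline M:=\frac{nm\,M}{\sqrt2\,N\sigma}=\frac{\sqrt2}{N}\sum_{i<j}\kappa(Z_i,Z_j)y_iy_j+O_{\mathbb P}(1/N).\tag{2}$$
The leading term has second moment at most one.

The feature space, $H$ and $k$ may depend on $N$. Set $\mathrm{cyc}(f)=\mathbb E[f(Z_1,Z_2)f(Z_2,Z_3)f(Z_3,Z_4)f(Z_4,Z_1)]$. We describe the high-dimensional regime by the condition
$$\sup_N\mathbb E\kappa(Z_1,Z_2)^8<\infty,\qquad \mathrm{cyc}(\kappa)\to0,\qquad\mathrm{cyc}(\kappa^2-1)\to0.\tag{A}$$
The middle requirement is the one in Hall's central limit theorem [14].

**Remark 1** (EXAMPLES.) Under the moment bound, both cyclic products are bounded in $L^2$, because opposite edges of the cycle are independent. Hence (A) holds whenever the four values of $\kappa$ around the cycle converge to independent standard normal variables.

Take the linear kernel and $Z=\nu+\sum_j\sqrt{\lambda_j}\,\zeta_je_j$. Here the $e_j$ are orthonormal, and the $\zeta_j$ are independent and standardized, with uniformly bounded eighth moments. Rosenthal's inequality and Lyapunov's theorem give (A) as soon as $\max_j\lambda_j^2=o(\sum_j\lambda_j^2)$. For $H=\mathcal N(\nu,I_d)$ with $d\to\infty$, the kernel $\exp(-\|x-x'\|^2/d)$ also qualifies. Indeed, by Taylor's formula its $\kappa$ is within $O(d^{-1/2})$ of the linear one in $L^8$.

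**Heuristics.** Suppose labels are disclosed one at a time. In any order, the sum in (2) is proportional to $\sum_iy_ih_i$, where $h_i$ is a rescaled witness function evaluated at $Z_i$ just before $y_i$ is disclosed. This resembles (1), except that the $a_i$ must be uniformly spread over $[-1,1]$.

Under (A), the scores of the hidden points move like independent Brownian motions, and we may choose when to stop each of them. We want the stopped positions to be uniform. The clock is the number of disclosed labels, so the stopping times must be uniform too.

## 3 Connections with Skorokhod embedding

We first describe how much freedom is compatible with the Wilcoxon distribution.

**Definition 1** (Non-anticipating ranking) *A ranking is non-anticipating if it is built in $N$ steps, each giving an unused rank to an unranked point. Both choices may depend on $Z_1,\dots,Z_N$, on independent random numbers, and on the labels of the points already ranked.*

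**Proposition 1** *If $G=H$, every non-anticipating ranking satisfies $W\sim\mathcal W_{n,m}$.*

*Proof.* Fix the pooled sample and the random numbers. The label vector is then uniform over the arrangements with $n$ positives. Consider the map that reorders it by rank. The procedure can be replayed step by step from the image, so this map is injective. It is therefore a bijection and preserves the uniform law. ∎

The second ingredient is the stopping rule. Prescribing the law of a stopped Brownian motion is Skorokhod's problem, surveyed in [17]. Stopping times with a prescribed law are studied in [2]. We need both constraints at once, and state the solution in the discrete form used by the test. Throughout, $T=2/3$.

**Theorem 1** (TWO UNIFORM MARGINALS.) *Let $K\ge1$ and $\Delta=T/K$. Let $(B_r)$ be a random walk started at $0$ with $\mathcal N(0,\Delta)$ steps. One can stop it at step $r$ with a probability depending only on $(r,B_r)$, so that the stopping step $J$ has the following properties.*

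1. *$J$ is uniform on $\{1,\dots,K\}$.*
2. *$B_J$ can be coupled with a uniform variable $V$ on $[-1,1]$ so that $\mathbb E(B_J-V)^2\le\Delta$.*

The stopping probabilities are explicit; see (5) and (6) in Appendix A. We call a copy of this stopped walk a *walker*.

## 4 The multi-stage testing procedure

The inputs are a ranking algorithm $\mathcal A$, a kernel $k$ and an integer $1\le K\le\sqrt N$. Put $N_0=\lfloor N/(K+1)\rfloor$ and $N'=N-N_0$. Ties in sorting are broken at random. If a class is absent from a subsample, its witness function is set to $0$ and its empirical AUC to $1/2$.

---

SEQUENTIALLY RANKED WILCOXON TEST

1. **Schedule.** Give the *pilot* points $Z_1,\dots,Z_{N_0}$ ranks drawn at random without replacement. Simulate $N'$ independent walkers. Hand them the remaining ranks, in increasing order of their final positions $B_J$.

2. **Safeguard.** Disclose the pilot labels. Run $\mathcal A$ on the first half of the pilot, yielding $\hat s$. If the empirical AUC of $\hat s$ on the second half exceeds $1/2+N_0^{-1/4}$, give the remaining ranks to the hidden points in increasing order of $\hat s$ and go to step 4.

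3. **Ranking.** For $r=1,\dots,K$:
   - sort the hidden points by the witness function of all disclosed points;
   - sort the walkers with $J\ge r$ by $B_r$, and pair the two lists in order;
   - give each point whose partner has $J=r$ the rank of that partner, then disclose the labels of these points.

4. **Rank-sum test.** Reject $\mathcal H_0$ when $W>Q_{n,m}(\alpha)$.

---

Step 1 does not involve the data. Step 3 needs one kernel matrix and $K$ sorts of the data. No variance is estimated and no resampling is done.

The first two assertions below extend Theorem 2 of [6] to the full sample. The third is the main improvement.

**Theorem 2** *The sequentially ranked Wilcoxon test has the following properties.*

1. *If $G=H$, then $W\sim\mathcal W_{n,m}$, for all $n,m,H,\mathcal A,k$ and $K$. In particular, the test has level $\alpha$.*

2. *Suppose that $\mathcal A$ is universally consistent and $K\to\infty$. For all fixed $G\neq H$, the power tends to one. Moreover, the empirical AUC of the final ranking of all $N$ points tends to $\mathrm{AUC}^*$ in probability.*

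3. *Suppose that (A) holds. There is a constant $C$, depending only on $p$, such that for all fixed $K$ and $\varepsilon>0$,*
$$\limsup_{N\to\infty}\mathbb P_{(H,H)}\{|\overline W-\overline M|>\varepsilon\}\le\frac{C}{\varepsilon^2\sqrt K}.$$
*Hence there is a sequence $K_N^*\to\infty$, not depending on $\mathcal A$, such that whenever $K\to\infty$ with $K\le K_N^*$,*
$$\overline W-\overline M\to0$$
*in probability, under the null hypothesis and under every contiguous sequence of laws, including mixtures of alternatives.*

**Remark 2** (SCOPE.) The test uses auxiliary randomness, and the proof gives no explicit $K_N^*$. Condition (A) excludes a fixed kernel with a fixed $H$. In that case only the first two assertions apply. A permutation test based on $M$ also has exact level, but its critical value must be recomputed from each data set. The theorem shows that the ordinary rank sum, compared with its tabulated quantile, has the same local power.

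## 5 Gaussian examples

For $\gamma>0$, let $\Theta_N(\gamma)$ be the set of pairs $G=\mathcal N(\mu_+,I_d)$, $H=\mathcal N(\mu_-,I_d)$ with
$$\frac{nm}{N}\|\mu_+-\mu_-\|^2=\gamma\sqrt{2d}.$$

**Corollary 1** (EXACT MINIMAX POWER.) *Let $d\to\infty$ at any rate. Use the linear kernel, any algorithm $\mathcal A$, and $K\to\infty$ with $K\le K_N^*$. The smallest power of the test over $\Theta_N(\gamma)$ tends to $\Phi(\gamma-z_\alpha)$. No sequence of level $\alpha$ tests has a larger limiting smallest power.*

The upper bound is classical. The next result shows that the procedure of [6] cannot reach it.

**Proposition 2** (THE COST OF TWO STAGES.) *Let $d\to\infty$ with $d=o(N^2)$. Consider the two-stage test of [6], with any learner and with ties broken at random. Allow any split into two subsamples whose sizes diverge and whose proportions of positives tend to $p$. Its smallest power over $\Theta_N(\gamma)$ is at most*
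$$\Phi\Big(\sqrt{3/(2\pi)}\;\gamma-z_\alpha\Big)+o(1).$$

At $\alpha=0.05$ and $\gamma=3$, the limiting powers are about 91% and at most 67%. Since $\gamma$ is proportional to the sample size, two stages require at least $\sqrt{2\pi/3}\approx1.45$ times as many observations.

**Remark 3** (GENERAL COVARIANCE.) Let the common covariance have eigenvalues with $\max_j\lambda_j^2=o(\sum_j\lambda_j^2)$. Suppose the shift has coordinates $\mu_j$ in the eigenbasis, with $N^2\sum_j\mu_j^4/\lambda_j^2=O(1)$. Against each such sequence of alternatives, the test with the linear kernel is asymptotically at least as powerful as the Chen–Qin test $\{\overline M>z_\alpha\}$. See Appendix C.

## 6 Conclusion

In a test based on learned ranks, every observation can contribute to both the learning and the rank sum, without disturbing the Wilcoxon null distribution. With the schedule of Theorem 1, neither learning the order nor replacing scores by ranks reduces the local power under (A). We leave open the choice of $K$ in finite samples and the case of kernels with vanishing bandwidth in fixed dimension.

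## Appendix A - Proof of Theorem 1

Following a classical idea (see [17]), we describe the stopping rule by the density of the surviving paths, which must be a subsolution of the heat equation.

**Construction.** Let $\varphi_s$ be the $\mathcal N(0,s)$ density, $\lambda=\pi^2/2$ and $q=e^{-\lambda s}$. For $|x|\le1$, Poisson summation and Jacobi's triple product give
$$\begin{aligned}\theta(s,x):=\sum_{l\in\mathbb Z}\varphi_s(x+2l)&=\frac12+\sum_{j\ge1}q^{j^2}\cos\pi jx\\&=\frac12\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos\pi x+q^{4j-2}).\end{aligned}$$
Put $F(s)=2\theta(s,1)$, $S=1-F$ and $v=\theta-F/2$. Subscripts on $\theta$, $v$ and $u$ denote derivatives.

By the product formula, $\theta$ decreases in $|x|$ and $F$ increases from $0$ to $1$. Thus $v\ge0$, $\int v\,dx=S$, and $v=v_x=0$ at $x=\pm1$. (The function $v$ is the density of one coordinate of a three-dimensional Brownian motion killed on the unit sphere, a well-known embedding of the uniform law.) We have
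$$S=2(q-q^4+q^9-\cdots),\qquad t(s):=\int_0^sS=\frac13-\frac2\lambda\Big(q-\frac{q^4}4+\frac{q^9}9-\cdots\Big).\tag{3}$$
The two series for $\theta$ also yield
$$\theta_s\ge-\frac{\theta}{2s},\qquad F'\ge\frac{1-s}{2s^2}F,\qquad\frac1{\sqrt{2\pi s}}\le\theta(s,0)\le\frac12+\frac1{\sqrt{2\pi s}}.\tag{4}$$

We run through the profiles $v/S$ forwards and then backwards. Define
$$u(t,x)=\Big(1-\frac tT\Big)\frac{v(s,x)}{S(s)}\qquad\text{when }t=t(s)\text{ or }t=T-t(s).\tag{5}$$
Extend $u$ by zero for $|x|>1$, and by continuity at $t=T/2$, where $v/S\to\cos^2(\pi x/2)$. At the endpoints, $u(0,\cdot)=\delta_0$ and $u(T,\cdot)=0$ as weak limits.

**Lemma 1** *The function $g=\frac12u_{xx}-u_t$ is nonnegative.*

Assume the lemma for now. Let a walk that reaches $x$ at step $r$ continue with probability
$$\frac{u(r\Delta,x)}{(\varphi_\Delta*u((r-1)\Delta,\cdot))(x)}.\tag{6}$$
By Duhamel's formula, the denominator exceeds the numerator by
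$$\int_{(r-1)\Delta}^{r\Delta}(\varphi_{r\Delta-t}*g(t,\cdot))(x)\,dt\ge0.\tag{7}$$
By induction, the walks that continue after step $r$ have density $u(r\Delta,\cdot)$, of mass $1-r/K$. So $J$ is uniform.

The walks that stop at step $r$ have density (7). Hence $B_J$ can be generated by drawing $(t,V)$ with density $g$, and adding to $V$ a centered Gaussian variable of variance at most $\Delta$.

It remains to find the law of $V$. The two weights $1-t/T$ attached to one value of $s$ sum to one, and $|dt|=S\,ds$. Thus $\int_0^Tu\,dt=\int_0^\infty v\,ds$. Since $v_{xx}/2=\theta_s$, every smooth $\psi$ satisfies
$$\iint\psi g=\psi(0)+\frac12\iint\psi''u=\psi(0)+\int_0^\infty\!\!\int_{-1}^1\psi\,\theta_s\,dx\,ds=\frac12\int_{-1}^1\psi .$$
So $V$ is uniform, which proves Theorem 1. ∎

**Proof of Lemma 1.** Put
$$\tau_+=T-t(s),\quad\tau_-=t(s),\quad\rho_\pm=\frac1{\lambda\tau_\pm},\quad\eta=\frac{F'}S,\quad h=\frac\eta\lambda.$$
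On the first and second halves of $(0,T)$ respectively, $g=\tau_\pm E_\pm/(TS)$, where
$$E_\pm=\theta_s\mp\frac{v_s+\eta v}{S}+\frac v{\tau_\pm}.$$
In Fourier form,
$$\frac{E_\pm}\lambda=\rho_\pm v+\sum_{j\ge1}\Big(-j^2\pm\frac{j^2-h}S\Big)q^{j^2}\cos\pi jx.\tag{8}$$
Note that $s\ge1/6$ implies $q\le0.44$, and $s\ge1/10$ implies $q\le0.62$. In these ranges, all alternating series used below have decreasing terms.

*Step 1: for $E_-$, it suffices to take $x=0$.* Let $z=\cos^2(\pi x/2)$. The product formula gives $v=(F/2)(P-1)$, where $P=\prod_j(1+c_jz)$ and $c_j=4q^{2j-1}/(1-q^{2j-1})^2$. Each $c_j$ decreases in $s$. With $P_j=P/(1+c_jz)$,
$$\frac{v_s}v=\frac{F'}F-\sum_j\frac{|c_j'|}{c_j+(1-1/P_j)/z}.$$
The function $1/P_j$ is log-convex in $z$, hence convex, and equals $1$ at $z=0$. So $(1-1/P_j)/z$ decreases in $z$, and $v_s/v$ is smallest at $x=0$. The same is then true of
$$\frac{E_-}v=\Big(1+\frac1S\Big)\frac{v_s}v+\frac{F'}{2v}+\frac\eta S+\frac1{\tau_-}.$$

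*Step 2: $E_-\ge0$ at $x=0$.* First let $s\le1/6$. Then $\theta=\theta(s,0)\ge0.97$. Using (4), $\tau_-\le s$ and $\eta\ge F'$,
$$SE_-\ge\eta\Big(\theta-\frac12\Big)-\frac{F(\theta+S)}{2s}\ge\frac F{4s^2}\big[(2-4s)\theta-1-s\big]>0.$$

Now let $s\ge1/6$. Then $v(s,0)\ge2q$, $S\ge1.82q$ and $\sum_j j^2q^{j^2}\le q(1+1.9q^2)$. The definition of $h$ means that $\sum_j(-1)^j(j^2-h)q^{j^2}=0$. Hence
$$\sum_j(j^2-h)q^{j^2}\le2\sum_{j\text{ even}}j^2q^{j^2}\le8.01q^4.$$
By (8), $E_-/\lambda\ge q(2\rho_--1-7q^2)$. By (3), $1/\rho_-\le1.65-1.9q$. The claim follows from
$$(1+7q^2)(1.65-1.9q)=1.65+q(-1.9+11.55q-13.3q^2)\le1.65+0.44\times0.61<2.$$

*Step 3: a decomposition of $E_+$.* Write $\rho=\rho_+$, $\beta=F/S$ and
$$b=\rho-1+\frac{1-h}S=\rho-\frac{h-F}S,\qquad D=\sum_{j\ge2}(j^2-1)q^{j^2}\cos\pi jx.$$
Then (8) and (3) give
$$\frac{E_+}\lambda=\frac{\rho S}2+b\Big(\theta-\frac12\Big)+\beta D,\qquad\frac{1-h}S=\frac{2(3q^4-8q^9+15q^{16}-\cdots)}{S^2}.\tag{9}$$

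If $s\ge1/6$, then $b\le6/\pi^2-1+6q^2/1.82^2<0$.

If $s\le1/10$, then $b>0$. Indeed, $F=4\sum_{l\ge1\text{ odd}}\varphi_s(l)$, and termwise differentiation shows that $F'(s)/s$ increases on this range. Evaluating at $s=1/10$ gives $F'\le15.4s$ and $S\ge0.96$. So $F'\tau_+\le15.4s(2/3-0.96s)<0.88<S^2$, that is, $\rho>h/S$.

*Step 4: the case $b\ge0$.* Here $s<1/6$. We have $\theta-1/2\ge-S/2$ and $\lambda|D|\le-\theta_s(s,0)\le\theta(s,0)/(2s)$. By (9) and (4),
$$2SE_+\ge F'-\lambda F-\frac{F\theta(s,0)}s\ge\frac F{s^2}\Big[\frac12-s-\lambda s^2-\sqrt{\frac s{2\pi}}\Big].$$
The bracket decreases in $s$ and exceeds $0.03$ at $s=1/6$.

*Step 5: the case $b<0$.* Here $q\le0.62$. Put $L=1.645+2q\le2.885$. By (3), $\rho\ge1/L$ and $1-q^3\le S/(2q)\le1-0.9q^3$. Since
$$3-8q^5\ge3-3.1q^3\ge(3+2q^3)(1-0.9q^3)^2,$$
formula (9) gives $(1-h)/S\ge1.5q^2+q^5$. Therefore
$$L|b|\le L(1-1.5q^2-q^5)-1=1-2q^3-0.4Lq^5-\Pi(q),$$
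where $\Pi(q)=0.355-2q+2.4675q^2+q^3+0.987q^5+1.2q^6$.

We have $\Pi(1/3)>0.005$, $|\Pi'(1/3)|<0.07$, and $\Pi''>4.9$ for $q\ge0$. So $\Pi\ge0.005-0.07^2/9.8>0$, and
$$L|b|\le1-2q^3-0.4Lq^5.\tag{10}$$
Next,
$$q^3\beta\le q^2\Big(\frac1{2(1-q^3)}-q\Big)\le q^2(0.5-0.747q)\le\frac1{30}.$$
The terms $j\ge3$ of $\beta D/q$ thus total at most $9\beta q^8\le0.3q^5$ in absolute value.

If $|x|\le1/4$, the term $j=2$ of $D$ is nonnegative, and $\theta-1/2\le q(1+q^3+1.1q^8)$. By (9) and (10),
$$\frac{LE_+}{\lambda q}\ge1-q^3-L|b|(1+q^3+1.1q^8)-0.3Lq^5\ge0.1q^5(L-11q^3)\ge0.$$

If $|x|\ge1/4$, then $\theta-1/2\le\theta(s,1/4)-1/2\le q/\sqrt2$. In this case,
$$\frac{LE_+}{\lambda q}\ge1-q^3-\frac{L|b|}{\sqrt2}-0.1L-0.3Lq^5\ge\Big(1-\frac1{\sqrt2}-0.2885\Big)+0.4q^3-0.02Lq^5>0.$$
This completes the proof. ∎

## Appendix B - Proof of Theorem 2

Each rank is fixed before the corresponding label is used. Assertion 1 therefore follows from Proposition 1.

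**Lemma 2** *Uniformly in the feature space, $G$, $H$, $\mathcal A$ and $K\le\sqrt N$, the probability that the safeguard is triggered and $\mathcal H_0$ is accepted tends to zero. If $G=H$, the probability that it is triggered tends to zero, also uniformly.*

*Proof.* Put $\delta=N_0^{-1/4}$. Condition on all labels and on the first half of the pilot. With probability tending to one, both classes make up a proportion close to $p$ of the second half of the pilot, and of the hidden points. On each of these two sets, the empirical AUC of $\hat s$ has mean $\mathrm{AUC}(\hat s)$ and variance $O(1/N_0)=o(\delta^2)$.

This proves the second claim. It also shows that, outside an event of vanishing probability, triggering implies $U'\ge1/2+\delta/2$, where $U'$ is the empirical AUC of the hidden points.

Let $R_i'$ be the rank of a hidden point among the hidden points, and $a_i'=(2R_i'-N'-1)/N'$. The non-pilot ranks form a uniform random subset. Represent them as the ranks of $N'$ out of $N$ independent uniform variables. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $\max_i|a_i-a_i'|=O_{\mathbb P}(N^{-1/2})$.

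The pilot ranks are independent of the labels, so they contribute $O_{\mathbb P}(\sqrt N)$ to $\sum_iy_ia_i$. If $n',m'$ are the hidden class sizes, then upon triggering
$$\sum_iy_ia_i=\frac N{\sqrt{nm}}\,\frac{2n'm'}{N'}\Big(U'-\frac12\Big)+O_{\mathbb P}(\sqrt N).$$
The first term is at least of order $N\delta\ge N^{3/4}$, so the test rejects with probability tending to one. ∎

Under the hypotheses of assertion 2, $\mathrm{AUC}(\hat s)\to\mathrm{AUC}^*>1/2$. The safeguard is then triggered with probability tending to one, and $U'\to\mathrm{AUC}^*$. Including the pilot changes the empirical AUC by $O(1/K)$. This proves assertion 2.

We turn to assertion 3. Fix $K$ and let $G=H$. By Lemma 2, we may remove the safeguard.

**Matrix estimates.** Define symmetric matrices with zero diagonal by
$$A_{ij}=\sqrt{T/N'}\,\kappa(Z_i,Z_j),\qquad\Gamma_{ij}=\kappa(Z_i,Z_j)^2-1.$$
For $f=\kappa$ or $\kappa^2-1$, the fourth power of the matrix $(f(Z_i,Z_j)\mathbf 1_{i\ne j})$ has expected trace at most $N^4\mathrm{cyc}(f)+2N^3\mathbb Ef^4=o(N^4)$. With $\|\cdot\|$ the operator norm, (A) thus gives
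$$\|A\|^2=o_{\mathbb P}(N),\quad\|\Gamma\|=o_{\mathbb P}(N),\quad\sum_{i,j}|A_{ij}|^3=O_{\mathbb P}(\sqrt N),\quad\sum_j\Big(\sum_iA_{ij}^2\Big)^2=O_{\mathbb P}(N).\tag{11}$$

**Independent labels.** Let $\widetilde{\mathbb P}$ be the law under which the labels are i.i.d., positive with probability $n/N$, and independent of the pooled sample and the random numbers. Each $y_i$ then has mean zero and variance one. The true null law is $\widetilde{\mathbb P}$ conditioned on there being exactly $n$ positives.

Let $C_0$ be the pilot and $C_r$ the batch ranked in round $r$. Let $U_r$ be the set of hidden points at the start of that round. The sizes $|C_r|$ depend only on the walkers, and $|C_r|/N'\to1/K$ in probability. Put
$$h_i^r=\sum_{j\in C_0\cup\dots\cup C_{r-1}}A_{ij}y_j,\qquad h_i^0=0.$$
Let $\mathcal G_r$ be generated by the pooled sample, the random numbers and the labels of $C_0,\dots,C_{r-1}$. It determines $C_r$ and its ranks. Under $\widetilde{\mathbb P}$, the labels of $C_r$ are still i.i.d. given $\mathcal G_r$.

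**Lemma 3** *For $1\le r\le K$, let $B_r^{(i)}$ be the position at step $r$ of the walker paired with $i$ in round $r$. Under $\widetilde{\mathbb P}$,*
$$\sum_{i\in U_r}(h_i^r-B_r^{(i)})^2=o_{\mathbb P}(N).$$

*Proof.* Empirical measures below give mass $1/N'$ to each point. Convergence means weak convergence together with convergence of second moments, in probability. Let $\nu_r=u(r\Delta,\cdot)$.

Our induction hypothesis is that the empirical measure of $(h_i^{r-1})_{i\in U_r}$ converges to $\nu_{r-1}$. It is trivial for $r=1$.

Condition on $\mathcal G_{r-1}$. For $i\in U_r$, the increment $h_i^r-h_i^{r-1}$ is a sum of independent centered terms, with variance
$$w_i=\frac T{N'}\big(|C_{r-1}|+(\Gamma\mathbf 1_{C_{r-1}})_i\big).$$
By (11), $\sum_{i\in U_r}|w_i-\Delta|=o_{\mathbb P}(N)$. The operator norm bound makes this valid for an adaptively chosen batch.

Let $\psi$ be bounded with three bounded derivatives, and put $Y=\sum_{i\in U_r}\psi(h_i^r)/N'$. By Lindeberg's replacement argument,
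$$\Big|\mathbb E[Y\mid\mathcal G_{r-1}]-\frac1{N'}\sum_{i\in U_r}(\psi*\varphi_\Delta)(h_i^{r-1})\Big|\le\frac{C_\psi}N\sum_{i\in U_r}\Big(|w_i-\Delta|+\sum_j|A_{ij}|^3\Big)=o_{\mathbb P}(1).$$
Changing one label $y_j$, $j\in C_{r-1}$, changes $Y$ by at most a constant times
$$\frac1N\Big|\sum_{i\in U_r}A_{ij}\psi'(h_i^r)\Big|+\frac1N\sum_iA_{ij}^2.$$
The Efron–Stein inequality therefore gives
$$\mathrm{Var}(Y\mid\mathcal G_{r-1})\le\frac{C_\psi}{N^2}\Big(N\|A\|^2+\sum_j\Big(\sum_iA_{ij}^2\Big)^2\Big)=o_{\mathbb P}(1).$$
So the empirical measure of $(h_i^r)_{i\in U_r}$ converges weakly to $\nu_{r-1}*\varphi_\Delta$.

Let $m_2$ be the second moment of this limit. The empirical second moment is nonnegative, and it is at least $m_2-o_{\mathbb P}(1)$ by weak convergence. Its conditional mean $\sum_{i\in U_r}((h_i^{r-1})^2+w_i)/N'$ tends to $m_2$. Hence it converges to $m_2$ in probability.

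Now let $I$ be the disclosed set and $\bar y$ the mean of its labels. The weights in the witness function are a positive multiple of $y_j-\bar y$, and they sum to zero. The witness therefore sorts the hidden points by
$$\tilde h_i=h_i^r-\bar y\,(A\mathbf 1_I)_i.$$
The labels are i.i.d. in order of disclosure, so $|I|\bar y^2=O_{\mathbb P}(1)$. Thus $\sum_i(\tilde h_i-h_i^r)^2\le|I|\bar y^2\|A\|^2=o_{\mathbb P}(N)$. The empirical measure of the $\tilde h_i$ consequently converges to $\nu_{r-1}*\varphi_\Delta$ as well.

By the law of large numbers, the positions $B_r$ of the walkers with $J\ge r$ have the same limit. Pairing in order realizes the quadratic Wasserstein distance, which proves the claim for round $r$.

Finally, $U_{r+1}$ is paired with the walkers having $J>r$. Their empirical measure at step $r$ converges to $\nu_r$. This gives the next induction hypothesis. ∎

**Comparison of the two statistics.** Let $\Lambda=\sum_{i<j}A_{ij}y_iy_j$. Grouping pairs by batch gives the identity
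$$\Xi:=\sum_iy_ia_i-\Lambda=\sum_{r=0}^K\Big[\sum_{i\in C_r}y_i(a_i-h_i^r)-\sum_{i<j\in C_r}A_{ij}y_iy_j\Big].\tag{12}$$
Under $\widetilde{\mathbb P}$, the brackets are martingale differences. Their conditional variances sum to
$$\mathcal V=\sum_{r=0}^K\Big[\sum_{i\in C_r}(a_i-h_i^r)^2+\sum_{i<j\in C_r}A_{ij}^2\Big].$$
We bound its parts in turn.

- The sums of $A_{ij}^2$ total at most $(T/N')\sum_r(|C_r|^2+\|\Gamma\|\,|C_r|)\le N/K+o_{\mathbb P}(N)$.
- The pilot terms $a_i^2$ total at most $N/K$.
- The non-pilot $a_i$ are asymptotically uniform on $[-1,1]$, and are paired in order with the final positions of the walkers. By Theorem 1, the mean squared distance in this pairing is at most $\Delta+o_{\mathbb P}(1)$. Lemma 3 allows us to replace the final positions by the $h_i^r$.

Hence $\widetilde{\mathbb P}\{\mathcal V>4N/K\}\to0$.

**Return to fixed sample sizes.** Split the last batch by index into three parts of nearly equal size. Each monomial in (12) avoids at least one part, and no coefficient depends on the labels of the last batch. We can thus write $\Xi=\Xi_1+\Xi_2+\Xi_3$, where $\Xi_l$ does not involve the labels of part $l$.

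Each $\Xi_l$ is a martingale sum with total conditional variance at most $\mathcal V$. Stop it before this variance exceeds $4N/K$, and apply Chebyshev's inequality:
$$\widetilde{\mathbb P}\{|\Xi_l|>\varepsilon\sqrt N\}\le\frac4{\varepsilon^2K}+o(1).$$

Condition on the walkers. With probability tending to one, part $l$ has size $N_l\ge N/(8K)$. Consider an event that does not involve the labels of this part. Conditioning on $n$ positives multiplies its probability by at most
$$\frac{\max_j\mathbb P\{\mathrm{Bin}(N_l,n/N)=j\}}{\mathbb P\{\mathrm{Bin}(N,n/N)=n\}}\le C\sqrt K,$$
by Stirling's formula. Therefore, with a larger $C$,
$$\limsup_N\mathbb P_{(H,H)}\{|\Xi|>\varepsilon\sqrt N\}\le\frac C{\varepsilon^2\sqrt K}.$$

By (2), $\sqrt{3/N}\,\Lambda=\sqrt{1+1/K}\;\overline M+o_{\mathbb P}(1)$. By Chebyshev's inequality, removing the factor $\sqrt{1+1/K}$ costs a probability $O(\varepsilon^{-2}K^{-2})$. Together with (1), this proves the bound in assertion 3.

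For each $K$, we now have $\mathbb P_{(H,H)}\{|\overline W-\overline M|>K^{-1/8}\}\le2CK^{-1/4}$ for all $N$ beyond some $N(K)$, which we may take increasing in $K$. Set $K_N^*=\max\{K\le\sqrt N:N(K)\le N\}$. This gives convergence under the null hypothesis, and contiguity transfers it to the alternatives. ∎

## Appendix C - Proofs for Section 5

In this appendix $p$ stands for $n/N$. We use the pairs $G=\mathcal N((1-p)\mu,I_d)$, $H=\mathcal N(-p\mu,I_d)$.

**Proof of Corollary 1.** Let $\xi$ be $\sqrt{nm/N}$ times the difference of the sample means, and let $\vartheta=\sqrt{nm/N}\,\mu$. The likelihood ratio with respect to $\mu=0$ is $\exp(\langle\vartheta,\xi\rangle-\|\vartheta\|^2/2)$. Average it over the sphere $\|\vartheta\|^2=\gamma\sqrt{2d}$.

The average is an increasing function of $\chi=(\|\xi\|^2-d)/\sqrt{2d}$. This statistic converges to $\mathcal N(0,1)$ under the null and to $\mathcal N(\gamma,1)$ under the mixture. The Neyman–Pearson lemma gives the upper bound.

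For independent $\vartheta,\vartheta'$ on the sphere, the second moment of the averaged ratio is
$$\mathbb Ee^{\langle\vartheta,\vartheta'\rangle}\le e^{\|\vartheta\|^4/(2d)}=e^{\gamma^2}.$$
So the mixture is contiguous to the null.

Let $\hat\Sigma_\pm$ be the unbiased sample covariances. Under the null, $\sigma^2=d$ and
$$\frac{nm}NM=\|\xi\|^2-(1-p)\,\mathrm{tr}\,\hat\Sigma_+-p\,\mathrm{tr}\,\hat\Sigma_-=\|\xi\|^2-d+O_{\mathbb P}(\sqrt{d/N}).$$
Thus $\overline M=\chi+o_{\mathbb P}(1)$. By Remark 1 and Theorem 2, $\overline W\to\mathcal N(\gamma,1)$ under the mixture, with or without the safeguard.

Without the safeguard, the test is invariant under translations and orthogonal maps, so its power is constant on $\Theta_N(\gamma)$. By Lemma 2, adding the safeguard lowers the power by at most $o(1)$, uniformly. ∎

**Proof of Remark 3.** Use the given covariance in place of $I_d$, and average over independent sign changes of the $\mu_j$. The second moment of the likelihood ratio is $\prod_j\cosh(nm\mu_j^2/(N\lambda_j))=O(1)$. So $\overline W-\overline M\to0$ under the mixture. Without the safeguard, the law of $(\overline W,\overline M)$ is the same for every sign pattern. Lemma 2 concludes as above. ∎

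**Proof of Proposition 2.** Let $N_{\rm tr}$ and $N_{\rm te}$ be the training and test sizes. Draw $\mu\sim\mathcal N(0,wI_d)$ with $w=\gamma\sqrt{2/d}/(Np(1-p))$.

Projecting $\mu$ onto the sphere defining $\Theta_N(\gamma)$ moves it by $O_{\mathbb P}(\sqrt w)=o_{\mathbb P}(N^{-1/2})$. This changes the law of the data by $o_{\mathbb P}(1)$ in total variation. It is therefore enough to bound the average power under this prior.

Given the training data, $\mu\sim\mathcal N(\hat\mu,w'I_d)$. Here $w'=w/(1+\iota w)$, with $\iota\sim N_{\rm tr}p(1-p)$. Since $\hat\mu\sim\mathcal N(0,(w-w')I_d)$ and $w-w'\le\iota w^2$,
$$\|\hat\mu\|^2\le(1+o_{\mathbb P}(1))\frac{2\gamma^2N_{\rm tr}}{N^2p(1-p)}.$$

Fix the learned score $\hat s$. Its AUC is the probability of an event concerning one Gaussian pair, so it is a $1$-Lipschitz function of $\mu$. By the Gaussian Poincaré inequality, its posterior variance is at most $w=o(1/N)$.

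Its posterior mean is the probability of the same event under the predictive law of the pair. That law is Gaussian with mean $((1-p)\hat\mu,-p\hat\mu)$. Its covariance is within $w\sqrt d=O(1/N)$ of the identity in Frobenius norm, so replacing it by the identity costs $O(1/N)$ in total variation. The optimal AUC for the shift $\hat\mu$ is $\Phi(\|\hat\mu\|/\sqrt2)$. Consequently,
$$\mathrm{AUC}(\hat s)\le\frac12+\frac{\|\hat\mu\|}{2\sqrt\pi}+o_{\mathbb P}(N^{-1/2}).$$

Since $d=o(N^2)$, we have $\|\mu\|\to0$ in probability. The two Hájek projections of the Mann–Whitney kernel are bounded, and their variances then tend to $1/12$ uniformly in $\hat s$. By the Berry–Esseen theorem, the power given $\mu$ and $\hat s$ is
$$\Phi\Big(\sqrt{12N_{\rm te}p(1-p)}\,\big(\mathrm{AUC}(\hat s)-\tfrac12\big)-z_\alpha\Big)+o_{\mathbb P}(1).$$
The first term of the argument is at most $\gamma\sqrt{6N_{\rm tr}N_{\rm te}/\pi}\,/N+o_{\mathbb P}(1)$. We conclude with $N_{\rm tr}N_{\rm te}\le N^2/4$. ∎
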